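# Finding All Graph Surgery Estimators with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph surgery estimators are identifiable interventional distributions that predict a target and are unaffected by shifts in specified causal mechanisms. Given the causal graph, they can be found by an exponential search. The ID4IP algorithm of Lee, Rahman and Kocaoglu runs in polynomial time, but it promises only one of them. We give an algorithm that lists every graph surgery estimator exactly once, up to equivalence. On a graph with $n$ nodes and $m$ edges, it spends $O(n(n+m)\log^2 n)$ time between outputs. The best estimator can therefore be found with one loss evaluation per distinct estimator. Under the Strong Exponential Time Hypothesis, the exponent of this delay is optimal on sparse graphs, even on average over the outputs and after any polynomial preprocessing. We also show that it is NP-hard to find an estimator that beats random guessing, even when an almost perfect one exists. These results answer the questions on completeness and approximation that Lee, Rahman and Kocaoglu left open.

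## 1 INTRODUCTION

A predictor can fail after deployment because some of the mechanisms that generated its training data have changed. When a causal graph indicates which mechanisms may change, one can look for predictors that do not rely on them.

One line of work selects features given which the target is independent of the environment [12, 15]. Recent papers study the optimality of such feature sets [8] and extend them to hidden variables and cycles [24]. Without a graph, deciding whether an invariant set exists is NP-hard [2]. Subbaswamy, Schulam and Saria [19] introduced the larger class of *graph surgery estimators* $P(Y\mid do(\mathbf X),\mathbf W)$, which they find by exhaustive search.

Suppose a disease $Y$ affects two tests $Z_1,Z_2$ that share a hidden cause. A hospital protocol $\mu$ affects the first test and is confounded with the second. A selection variable $S$ records that the protocol differs between hospitals:
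$$Z_1\leftarrow Y\to Z_2,\qquad S\to\mu\to Z_1,\qquad Z_1\leftrightarrow Z_2\leftrightarrow\mu. \tag{1}$$
Both $P(Y\mid do(\mu),Z_1)$ and $P(Y\mid Z_2)$ are graph surgery estimators. They cannot be merged, because $P(Y\mid do(\mu),Z_1,Z_2)$ is not identifiable. Which is better depends on the data, so a graphical algorithm should supply both.

Lee, Rahman and Kocaoglu [10] proposed ID4IP, a polynomial-time greedy search. Their main theorem states that it returns at least one estimator whenever one exists. They left open whether it can be made complete, and what approximation guarantees greedy search can have. Liu et al. [11] shorten the exhaustive search by grouping equivalent feature sets. They assume that there are no latent confounders, so conflicts such as the one in (1) do not arise.

When the output can be exponentially long, efficiency is measured by the *delay*: the longest time before the first output, between two outputs, or after the last. Backtracking gives polynomial delay for separators [22] and for ancestral c-components [6]. We use the same principle. The tasks here are to recognize equivalent queries and to keep the search away from branches that contain no identifiable query. Our contributions are as follows.

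1. We characterize all distinct graph surgery estimators graphically (Theorem 3.4).
2. We give an algorithm, **ListIP**, that outputs each of them exactly once, with delay $O(n(n+m)\log^2 n)$ and space $O(n^2)$ (Theorems 3.6 and 4.2). This is our main result.
3. We prove a conditional lower bound with the same exponent on sparse graphs (Theorem 4.4).
4. We rule out every nontrivial polynomial-time approximation of the best zero-one loss, unless P = NP (Theorem 4.5).

None of our proofs uses the theorems of [10]. Section 5 shows that two of those theorems need correction as printed.

## 2 BACKGROUND

Let $G$ be an acyclic causal graph on a set $\mathbf V$ of $n\ge2$ observed variables, with $m$ directed and bidirected edges. Each bidirected edge stands for its own latent common parent. The target is $Y\in\mathbf V$. An additional parentless node $S$ points to the *mutable* variables $\mathbf M\subseteq\mathbf V$, whose mechanisms may differ between environments.

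We write $G_{\mathbf A}$ for the subgraph induced by $\mathbf A$. An overlined subscript instead removes from $G$ the edges with an arrowhead in the set. An underlined subscript removes the directed edges out of the set. Every node is its own ancestor. The words *adjacent* and *connected* refer to edges of both kinds and ignore direction. A *c-component* is a connected component under bidirected edges alone. A set $\mathbf K$ is *confounded* if $G_{\mathbf K}$ has exactly one c-component.

**Definition 2.1 (Model).** A model is a discrete structural causal model on $G$ with $P(\mathbf v)>0$ for all $\mathbf v$. A mechanism may ignore some of its arguments. Following [21], put
$$Q[\mathbf A]=P(\mathbf a\mid do(\mathbf v\setminus\mathbf a))=\sum_{\mathbf u}P(\mathbf u)\prod_{V_i\in\mathbf A}P(v_i\mid pa_i,\mathbf u_i), \tag{2}$$
where $\mathbf u$ ranges over the latent variables and $\mathbf u_i$ denotes the latent parents of $V_i$.

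Since $Q[\mathbf A]\ge P(\mathbf v)>0$, all conditional distributions below are defined.

**Definition 2.2 (Query).** A query is an expression $P(Y\mid do(\mathbf X),\mathbf W)$ with $\mathbf X,\mathbf W\subseteq\mathbf V\setminus\{Y\}$ disjoint. In each model it defines a function of $\mathbf v$. It is *identifiable* if this function is determined by $P(\mathbf V)$. Two queries are *equivalent* if they define the same function in every model.

**Definition 2.3 (Graph surgery estimator [10]).** A query is a graph surgery estimator if it is identifiable, satisfies $(Y\perp\!\!\!\perp S\mid\mathbf W)_{G_{\overline{\mathbf X}}}$, and is not equivalent to $P(Y)$. We count estimators up to equivalence and write $N$ for their number.

As in [10], the target itself is never intervened on. The variant in [19] that does so is outside this definition.

**Definition 2.4 (Hedge and hull [1, 17]).** Let $\mathbf K$ be confounded. A *hedge* for $\mathbf K$ is a confounded set $\mathbf T\supsetneq\mathbf K$ such that every node of $\mathbf T\setminus\mathbf K$ has a child in $\mathbf T$. The set $\mathbf K$ is *closed* if it has no hedge. The union of $\mathbf K$ and all its hedges is $\mathrm{hull}(\mathbf K)$.

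Closed sets are the intrinsic sets of [14]. The set $\mathrm{hull}(\{Y\})$ is the maximum ancestral confounded set (MACS) of [10, 18]. We use three published results.

**Fact 2.5 ([4, 17]).** $P(\mathbf B\mid do(\mathbf X))$ is identifiable if and only if every c-component of $G_{\mathbf D}$ is closed, where $\mathbf D$ is the set of ancestors of $\mathbf B$ in $G_{\mathbf V\setminus\mathbf X}$.

**Fact 2.6 ([17]; for positive models, [7, Theorems 3 and 4]).** Suppose no $Z\in\mathbf W$ satisfies $(Y\perp\!\!\!\perp Z\mid\mathbf X,\mathbf W\setminus\{Z\})$ in $G_{\overline{\mathbf X}\,\underline Z}$. Then $P(Y\mid do(\mathbf X),\mathbf W)$ is identifiable if and only if $P(Y,\mathbf W\mid do(\mathbf X))$ is.

**Fact 2.7 ([13, Theorem 7]).** Every DAG has a strictly positive binary distribution that factorizes over it and whose conditional independences are exactly its d-separations.

## 3 FINDING ALL GRAPH SURGERY ESTIMATORS

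We first give each equivalence class of queries a unique name. We then determine which names belong to estimators and describe the search. Proofs are in Appendix A.

**Definition 3.1 (Reduced pair).** Let $Y\in\mathbf A\subseteq\mathbf V$ and $\mathbf C\subseteq\mathbf A\setminus\{Y\}$. The pair $(\mathbf A,\mathbf C)$ is *reduced* if

- **(R1)** every node of $\mathbf A\setminus(\mathbf C\cup\{Y\})$ has a child in $\mathbf A$, and
- **(R2)** $G_{\mathbf A}$ is connected after the directed edges out of nodes of $\mathbf C$ are deleted.

We call $\mathbf A$ its *support* and put
$$f_{\mathbf A,\mathbf C}=P(Y\mid do(\mathbf V\setminus\mathbf A),\mathbf C)=\frac{\sum_{\mathbf A\setminus(\mathbf C\cup\{Y\})}Q[\mathbf A]}{\sum_{\mathbf A\setminus\mathbf C}Q[\mathbf A]}. \tag{3}$$

The support lists the mechanisms on which the predictor relies. A query $P(Y\mid do(\mathbf X),\mathbf W)$ is reduced in linear time as follows. Let $\mathbf D$ be the set of ancestors of $\mathbf W\cup\{Y\}$ in $G_{\mathbf V\setminus\mathbf X}$. Delete from $G_{\mathbf D}$ the directed edges out of nodes of $\mathbf W$. Let $\mathbf A$ be the connected component of $Y$, and let $\mathbf C=\mathbf A\cap\mathbf W$.

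**Lemma 3.2.** *This procedure returns a reduced pair, and the query is equivalent to $f_{\mathbf A,\mathbf C}$. Distinct reduced pairs give inequivalent queries.*

The cancellation behind this lemma is familiar from conditional identification [17, 20]. For uniqueness we use the dummy-parent test for requisite mechanisms (see [16]).

### 3.1 RELATIONSHIP BETWEEN REDUCED PAIRS AND ESTIMATORS

**Definition 3.3 (Admissible set).** A set $\mathbf A$ is *admissible* if $Y\in\mathbf A\subseteq\mathbf V\setminus\mathbf M$, the graph $G_{\mathbf A}$ is connected, and each of its c-components is closed in $G$.

**Theorem 3.4.** *The map $(\mathbf A,\mathbf C)\mapsto f_{\mathbf A,\mathbf C}$ is a bijection from the reduced pairs with admissible support, other than $(An(Y),\emptyset)$, to the graph surgery estimators up to equivalence.*

In (1), the admissible sets are $\{Y\}$, $\{Y,Z_1\}$ and $\{Y,Z_2\}$. The set $\{Y,Z_1,Z_2\}$ fails because $\{Z_1,Z_2,\mu\}$ is a hedge for its c-component $\{Z_1,Z_2\}$.

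The next lemma says which nodes are forced into a c-component when we enlarge it.

**Lemma 3.5.** *For confounded $\mathbf K$, the set $\mathrm{hull}(\mathbf K)$ is closed and lies in every closed set containing $\mathbf K$.*

### 3.2 ALGORITHM DETAILS

The subroutine **Grow** maintains an admissible set $\mathbf I$, one *open* c-component $\mathbf K$ of $G_{\mathbf I}$, and a set $\mathbf F$ of forbidden nodes. It decides every bidirected neighbor of $\mathbf K$ before opening another c-component. As a result, a new hull that avoids $\mathbf F$ cannot merge with an earlier component, and one hull computation per decision suffices. Once a support is finished, **Split** lists its conditioning sets.

```
Algorithm 1: Split(A, C, L)
1: if L is empty then
2:     output (A, C) unless it equals (An(Y), ∅); return
3: choose Z in L
4: if (A, C ∪ {Z}) satisfies (R2) then Split(A, C ∪ {Z}, L \ {Z})
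5: Split(A, C, L \ {Z})
```

```
Algorithm 2: Grow(I, K, F)
1: if no node of V \ (I ∪ F) is adjacent to I then
2:     C = the nodes of I \ {Y} with no child in I
3:     Split(I, C, I \ (C ∪ {Y})); return
4: if some Z in V \ (I ∪ F) has a bidirected edge to K then
5:     K' = hull(K ∪ {Z})
6: else
7:     choose Z in V \ (I ∪ F) adjacent to I;  K' = hull({Z})
8: if K' ∩ F is empty then Grow(I ∪ K', K', F)
9: Grow(I, K, F ∪ {Z})
```

```
Algorithm 3: ListIP(G, M, Y)
1: T = hull({Y})
2: if T ∩ M is empty then Grow(T, T, M)
```

**Theorem 3.6 (Soundness and completeness of ListIP).** *For every pair that ListIP outputs, $f_{\mathbf A,\mathbf C}$ is a graph surgery estimator. Every graph surgery estimator is equivalent to exactly one output.*

## 4 COMPLEXITY ANALYSIS

The usual iteration computes a hull in $O(n(n+m))$ time [1]. Dynamic connectivity [3] makes this nearly linear.

**Lemma 4.1.** *The hull of a confounded set can be computed deterministically in $O((n+m)\log^2 n)$ time.*

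**Theorem 4.2 (ListIP complexity).** *ListIP has delay $O(n(n+m)\log^2 n)$ and uses $O(n^2)$ space.*

Fitting an estimator and evaluating its loss are separate tasks, which we count as calls.

**Corollary 4.3.**

*(a) For any loss that depends only on the predictor, an optimal graph surgery estimator can be found in $O((N+1)\,n(n+m)\log^2 n)$ time, plus $N$ calls to the ID algorithm [17] and $N$ loss evaluations. None of the ID calls fails.*

*(b) If $Y$ has a parent in $\mathbf V$, then $O((n+m)\log^2 n)$ time suffices to find one estimator or to report that none exists.*

On sparse graphs the delay is $O(n^2\log^2 n)$. To show that the exponent is right, we assume the Strong Exponential Time Hypothesis (SETH) [5]. It implies that there is no $\delta>0$ for which satisfiability of every CNF formula $\varphi$ with $p$ variables can be decided in time $2^{(1-\delta)p}\,\mathrm{poly}(|\varphi|)$.

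**Theorem 4.4 (Optimality of the exponent).** *Assume SETH and fix $c,\varepsilon>0$. The following hold even for graphs with $m=O(n)$ and one mutable variable.*

*(a) No algorithm lists the estimators once each, or computes their number, in total time $O(n^c+Nn^{2-\varepsilon})$.*

*(b) No algorithm decides whether an estimator exists in time $O(n^{2-\varepsilon})$.*

The number $N$ can be exponential, so one might hope to find a nearly optimal estimator faster. Define the *error* of an estimator as the zero-one loss of predicting its most probable label.

**Theorem 4.5 (No approximation guarantee).** *Suppose we are given a graph with $m=O(n)$ and one mutable variable, together with a fully specified model. Suppose also that $Y$ is a fair bit and that each variable has at most eight states. It is NP-hard to distinguish between these cases:*

*(i) some graph surgery estimator has error at most $2^{-n}$ in every environment;*

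*(ii) every graph surgery estimator has error $1/2$ in every environment.*

*Unless P = NP, no polynomial-time algorithm always returns a graph surgery estimator with error below $1/2$ in case (i).*

Both lower bounds rest on a construction in which hedges evaluate a monotone circuit. Hedges were used earlier to encode hitting set problems [1]. The division of variables into blocks follows the split-and-list method [23].

## 5 EXAMPLES

We compare the algorithms analytically on three graphs, each with $\mathbf M=\{\mu\}$.

**A distant informative feature.** Take $Y\leftrightarrow Z_1\leftrightarrow\dots\leftrightarrow Z_r\leftrightarrow\mu$ with $r\ge2$. Let $U_1,\dots,U_r$ be fair bits on the first $r$ edges. Put $Y=U_1$, $Z_i=U_i\oplus U_{i+1}$ for $i<r$, and $Z_r=U_r$. Flip each observed bit independently with a small probability.

There are exactly $r$ estimators, namely $P(Y\mid Z_1,\dots,Z_i)$ for $1\le i\le r$. The last is almost perfect, and the others have error $1/2$. ID4IP never looks beyond $Z_1$. Exhaustive search examines at least $2^r$ queries. ListIP finds the optimum with $r$ loss evaluations.

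**Hulls cannot be computed separately and then united.** In (1), the MACSs of $Y,Z_1,Z_2$ are singletons. Theorem 3.8 of [10] therefore asserts that $P(Y\mid do(\mu),Z_1,Z_2)$ is identifiable. To see directly that it is not, let $Y,U,U'$ be independent fair bits, let $\xi$ be independent Bernoulli$(1/10)$ noise, and put $\mu=U$. Compare
$$Z_1=Y\oplus\mu\oplus U'\oplus\xi,\quad Z_2=U\oplus U'$$
with
$$Z_1=Y\oplus U'\oplus\xi,\quad Z_2=U'.$$
In both models $Y,\mu,Z_2$ are independent fair bits and $Z_1=Y\oplus Z_2\oplus\xi$. Under $do(\mu)$, the pair $(Z_1,Z_2)$ is independent of $Y$ in the first model but not in the second.

**A rejected hull can contain a useful node.** Take $Y\leftrightarrow Z_1\leftrightarrow Z_2\leftrightarrow\mu$, and make $Y,Z_1,\mu$ parents of $Z_2$. The only estimator is $P(Y\mid Z_1)$. As printed, ID4IP rejects the MACS of $Z_2$ but records its nodes as visited. It then skips $Z_1$ and finds only $P(Y)$, contrary to Theorem 3.11 of [10]. ListIP forbids only the node whose inclusion failed.

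## 6 CONCLUSION

All graph surgery estimators can be listed without repetition and with polynomial delay. Under SETH, the exponent of the delay is optimal for sparse graphs. Unless P = NP, no polynomial-time search, greedy or otherwise, has a nontrivial guarantee on the zero-one loss. The optimal delay for dense graphs remains open, as does the listing problem when only a Markov equivalence class is known.

## A PROOFS OF LEMMAS AND THEOREMS

### A.1 A CONNECTION LEMMA

For a reduced pair $(\mathbf A,\mathbf C)$, let $H$ be the DAG obtained from $G_{\mathbf A}$ by deleting the directed edges out of nodes of $\mathbf C$ and replacing each bidirected edge by its latent parent.

**Lemma A.1.**

*(a) Each $Z\in\mathbf C$ is d-connected to $Y$ given $\mathbf C\setminus\{Z\}$ in $H$.*

*(b) Add to $H$ a new node $E$ and one edge $E\to Z$, where $Z\in\mathbf A$. Then $E$ is d-connected to $Y$ given $\mathbf C$.*

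*Proof.* By (R1) and acyclicity, every node, including $E$, is an ancestor of $\mathbf C\cup\{Y\}$. By the moralization criterion [9], it therefore suffices to join the two endpoints in the moral graph of the whole DAG by a path with no interior node in $\mathbf C$.

By (R2), some path joins them in the DAG. Nodes of $\mathbf C$ have no children. So each interior node of the path that lies in $\mathbf C$ is a collider, and its two neighbors on the path lie outside $\mathbf C$. These neighbors are adjacent in the moral graph. Skipping all such interior nodes gives the required path. ∎

### A.2 PROOF OF LEMMA 3.2

*Existence.* Condition (R2) holds by construction. A node of $\mathbf A\setminus(\mathbf C\cup\{Y\})$ lies in $\mathbf D\setminus(\mathbf W\cup\{Y\})$, so it has a child in $\mathbf D$. The edge to this child is not deleted, so the child lies in $\mathbf A$. This proves (R1).

Summing (2) over the nodes of $\mathbf V\setminus(\mathbf X\cup\mathbf D)$ in reverse topological order turns $Q[\mathbf V\setminus\mathbf X]$ into $Q[\mathbf D]$. No bidirected edge joins $\mathbf A$ to $\mathbf D\setminus\mathbf A$, so $Q[\mathbf D]=Q[\mathbf A]\,Q[\mathbf D\setminus\mathbf A]$. Every directed edge between these two sets has its tail in $\mathbf W$. Hence
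$$P(y,\mathbf w\mid do(\mathbf x))=\Big(\sum_{\mathbf A\setminus(\mathbf C\cup\{Y\})}Q[\mathbf A]\Big)\Big(\sum_{\mathbf D\setminus(\mathbf A\cup\mathbf W)}Q[\mathbf D\setminus\mathbf A]\Big),$$
and the second factor does not depend on $y$. Normalizing over $y$ gives (3).

*Uniqueness.* Let $(\mathbf A,\mathbf C)\ne(\mathbf A',\mathbf C')$ be reduced. Up to exchanging the pairs, there are two cases.

First, suppose some $Z$ lies in $\mathbf A\setminus\mathbf A'$. Apply Fact 2.7 to $H$ with the added edge $E\to Z$. Fixing $E=0$ and $E=1$ in the resulting tables gives two models on $\mathbf A$. Extend both to $G$ by making all other variables independent fair bits. By Lemma A.1(b), $f_{\mathbf A,\mathbf C}$ differs between these two models. They differ only in the mechanism of $Z$, so by (2) and (3), $f_{\mathbf A',\mathbf C'}$ is the same in both. The two queries thus disagree in at least one of the models.

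Second, suppose $\mathbf A=\mathbf A'$ and $Z\in\mathbf C\setminus\mathbf C'$. Apply Fact 2.7 to $H$ and extend as before. By Lemma A.1(a), $f_{\mathbf A,\mathbf C}$ depends on $z$. The function $f_{\mathbf A,\mathbf C'}$ does not, because $z$ is summed out in (3). ∎

### A.3 PROOF OF THEOREM 3.4

Fix a reduced pair $(\mathbf A,\mathbf C)$. By (R2), $G_{\mathbf A}$ is connected.

*Identifiability.* Put $\mathbf X=\mathbf V\setminus\mathbf A$. For each $Z\in\mathbf C$, the graph $H$ is a subgraph of $G_{\overline{\mathbf X}\,\underline Z}$, with latent parents made explicit, and contains no node of $\mathbf X$. The d-connecting path of Lemma A.1(a) therefore remains d-connecting given $\mathbf X\cup(\mathbf C\setminus\{Z\})$.

By Fact 2.6, $f_{\mathbf A,\mathbf C}$ is identifiable exactly when $P(Y,\mathbf C\mid do(\mathbf X))$ is. By (R1), the ancestors of $\mathbf C\cup\{Y\}$ in $G_{\mathbf A}$ form all of $\mathbf A$. By Fact 2.5, identifiability thus holds exactly when every c-component of $G_{\mathbf A}$ is closed. Equivalent queries are either both identifiable or both unidentifiable.

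*Invariance.* If $\mathbf A\cap\mathbf M=\emptyset$, then $S$ is isolated in $G_{\overline{\mathbf V\setminus\mathbf A}}$. So $f_{\mathbf A,\mathbf C}$ satisfies the separation in Definition 2.3.

Conversely, let $P(Y\mid do(\mathbf X),\mathbf W)$ be any query that reduces to $(\mathbf A,\mathbf C)$, and suppose $Z\in\mathbf A\cap\mathbf M$. Then $H$ together with $S\to Z$ is a subgraph of $G_{\overline{\mathbf X}}$ that meets $\mathbf W$ exactly in $\mathbf C$. By Lemma A.1(b), $S$ is d-connected to $Y$ given $\mathbf W$. So the query is not an estimator.

Finally, $P(Y)$ reduces to $(An(Y),\emptyset)$. Lemma 3.2 now gives the bijection. ∎

### A.4 PROOF OF LEMMA 3.5

A union of hedges for $\mathbf K$ is again a hedge for $\mathbf K$. So $\mathrm{hull}(\mathbf K)$ is confounded, and each of its nodes outside $\mathbf K$ has a child in it. A hedge for $\mathrm{hull}(\mathbf K)$ would thus be a hedge for $\mathbf K$ strictly containing the hull, which is impossible. Hence the hull is closed.

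Let $\mathbf D\supseteq\mathbf K$ be closed. If $\mathrm{hull}(\mathbf K)\not\subseteq\mathbf D$, then $\mathbf D\cup\mathrm{hull}(\mathbf K)$ is a hedge for $\mathbf D$, a contradiction. ∎

### A.5 PROOF OF THEOREM 3.6

Call $(\mathbf I,\mathbf K,\mathbf F)$ *valid* if

- $\mathbf I$ is admissible and $\mathbf K$ is a c-component of $G_{\mathbf I}$;
- $\mathbf M\subseteq\mathbf F\subseteq\mathbf V\setminus\mathbf I$; and
- every bidirected edge from $\mathbf I\setminus\mathbf K$ to $\mathbf V\setminus\mathbf I$ ends in $\mathbf F$.

Let $\mathcal A(\mathbf I,\mathbf F)$ be the family of admissible sets $\mathbf A$ with $\mathbf I\subseteq\mathbf A\subseteq\mathbf V\setminus\mathbf F$.

*Step 1: a valid call to Grow makes only valid calls.* This is immediate for line 9. For line 8, put $\mathbf J=\mathbf I\setminus\mathbf K$ if line 5 was executed, and $\mathbf J=\mathbf I$ if line 7 was. In both cases $\mathbf J$ is a union of c-components of $G_{\mathbf I}$, and $\mathbf I\cup\mathbf K'=\mathbf J\cup\mathbf K'$. Moreover, every bidirected edge leaving $\mathbf J$ ends in $\mathbf F$. In the second case this uses the failure of the test in line 4.

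The set $\mathbf K'$ is confounded, avoids $\mathbf F$, and contains $Z\notin\mathbf J$. It therefore neither meets $\mathbf J$ nor has a bidirected edge to $\mathbf J$. So the c-components of $G_{\mathbf I\cup\mathbf K'}$ are $\mathbf K'$ and those of $G_{\mathbf J}$. All of them are closed, by Lemma 3.5 and the admissibility of $\mathbf I$. The graph is connected because $Z$ is adjacent to $\mathbf I$. The last validity condition holds because $(\mathbf I\cup\mathbf K')\setminus\mathbf K'=\mathbf J$.

*Step 2: a valid call passes exactly the members of $\mathcal A(\mathbf I,\mathbf F)$ to Split at line 3, once each.* Use induction on $|\mathbf V\setminus(\mathbf I\cup\mathbf F)|$. If the test in line 1 succeeds, connectivity gives $\mathcal A(\mathbf I,\mathbf F)=\{\mathbf I\}$.

Otherwise, the members that omit $Z$ form $\mathcal A(\mathbf I,\mathbf F\cup\{Z\})$, which line 9 handles. Suppose a member $\mathbf A$ contains $Z$. The c-component of $Z$ in $G_{\mathbf A}$ is closed and contains the set whose hull was taken. By Lemma 3.5 it contains $\mathbf K'$. So no such member exists if $\mathbf K'$ meets $\mathbf F$. If $\mathbf K'$ avoids $\mathbf F$, these members form $\mathcal A(\mathbf I\cup\mathbf K',\mathbf F)$, which line 8 handles.

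*Step 3: the initial call.* By Lemma 3.5, every admissible set contains $\mathbf T=\mathrm{hull}(\{Y\})$. If $\mathbf T$ meets $\mathbf M$, there is no admissible set. Otherwise $(\mathbf T,\mathbf T,\mathbf M)$ is valid, and Step 2 accounts for all admissible sets.

*Step 4: conditioning sets.* Fix an admissible $\mathbf A$, and let $\mathbf C_0$ be the set computed in line 2 of Grow. Condition (R1) says exactly that $\mathbf C\supseteq\mathbf C_0$. The pair $(\mathbf A,\mathbf C_0)$ satisfies (R2), because no edge is deleted. Also, (R2) is preserved when $\mathbf C$ shrinks.

By induction on $|\mathbf L|$, a call Split$(\mathbf A,\mathbf C,\mathbf L)$ on a reduced pair therefore reaches exactly the reduced pairs $(\mathbf A,\mathbf C')$ with $\mathbf C\subseteq\mathbf C'\subseteq\mathbf C\cup\mathbf L$, once each. Theorem 3.4 completes the proof. ∎

### A.6 PROOF OF LEMMA 4.1

The deterministic data structure of [3] starts from an edgeless graph. It supports edge insertions, edge deletions and connectivity queries in $O(\log^2 n)$ amortized time, using $O(m+n\log n)$ space. Insert all bidirected edges. Fix $r\in\mathbf K$ and set $\mathbf T=\mathbf V$.

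To *test* a node of $\mathbf T\setminus\mathbf K$, mark it if it has no child in $\mathbf T$ or no bidirected path to $r$ within $\mathbf T$. A counter of remaining children and one connectivity query decide this. First test every node outside $\mathbf K$. Then, while $\mathbf T$ contains a marked node, delete that node and its edges, and test its former neighbors outside $\mathbf K$. There are $O(n+m)$ operations in total.

As long as $\mathrm{hull}(\mathbf K)\subseteq\mathbf T$, no node of the hull can be marked. So this inclusion always holds. Two further invariants hold after each round of tests:

1. Every node of $\mathbf T\setminus\mathbf K$ with no child in $\mathbf T$ is marked.
2. Every c-component of $G_{\mathbf T}$ that does not contain $r$ has a marked node.

The first holds because a node is tested when it loses its last child. For the second, a deletion changes only the c-component of the deleted node. Each remaining piece of that component contains a former neighbor of the node, which is marked if the piece does not contain $r$.

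At termination no node of $\mathbf T$ is marked. So $\mathbf T$ is either $\mathbf K$ or a hedge for $\mathbf K$, and hence $\mathbf T=\mathrm{hull}(\mathbf K)$. ∎

### A.7 PROOF OF THEOREM 4.2 AND COROLLARY 4.3

Each recursive call of Grow enlarges $\mathbf I\cup\mathbf F$, and each recursive call of Split shrinks $\mathbf L$. The joint recursion tree therefore has depth $O(n)$. Every leaf is a call to Split with $\mathbf L=\emptyset$, and all leaves but at most one produce an output. So $O(n)$ calls begin or end before the first output, between two outputs, and after the last.

Each call performs $O(n+m)$ work and at most one hull computation. Lemma 4.1 gives the delay. The stack stores $O(n)$ words per level, and the workspace for hulls is reused. The space is thus $O(n^2)$.

For Corollary 4.3(a), apply ID to $P(Y,\mathbf C\mid do(\mathbf V\setminus\mathbf A))$ for each output. This distribution is identifiable by Appendix A.3. Normalize it, evaluate the loss, and keep the best estimator.

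For (b), compute $\mathbf T=\mathrm{hull}(\{Y\})$. If it meets $\mathbf M$, no estimator exists. Otherwise $\mathbf T$ is admissible and $(\mathbf T,\mathbf T\setminus\{Y\})$ is reduced. This pair can equal $(An(Y),\emptyset)$ only if $An(Y)=\{Y\}$, which is excluded. ∎

### A.8 EVALUATING CIRCUITS WITH HEDGES

A monotone circuit consists of AND gates with two inputs and OR gates with one or two inputs. When its inputs are indexed by nodes, $\Phi(\mathbf K)$ denotes its value on the indicator vector of $\mathbf K$.

**Lemma A.2.** *Let $B$ be an undirected graph on $\mathbf V_0\ni Y$. Let $\Phi$ be a monotone circuit with inputs in $\mathbf V_0\setminus\{Y\}$. In linear time, one can add $O(|\Phi|)$ nodes and edges to obtain a causal graph with one mutable variable and the following property. Its distinct estimators are exactly the $f_{\mathbf K,\mathbf K\setminus\{Y\}}$ for which $\{Y\}\subsetneq\mathbf K\subseteq\mathbf V_0$, the set $\mathbf K$ is connected in $B$, and $\Phi(\mathbf K)=0$.*

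*Proof.* By inserting one-input OR gates, assume that the output $o$ is an OR gate and that the inputs of each AND gate are two distinct OR gates. The nodes of the causal graph are $\mathbf V_0$, the gates, and the mutable node $\mu$. Its edges are the following:

- the edges of $B$, made bidirected, and $Y\leftrightarrow o$;
- for each OR gate $g$, an edge from $g$ to each of its inputs, and both $\mu\to g$ and $\mu\leftrightarrow g$;
- for each AND gate $g$ with inputs $a,b$, the edges $g\to a$ and $g\leftrightarrow b$.

The graph is acyclic. Nodes of $\mathbf V_0$ have no children, and $Y$ has no parents.

An admissible set avoids $\mu$. It also avoids every OR gate, since adding $\mu$ to the gate's c-component would give a hedge. All neighbors of $\mathbf V_0$ outside $\mathbf V_0$ are OR gates. By connectivity, every admissible set lies in $\mathbf V_0$.

Now let $\mathbf K\ni Y$ be connected in $B$, and hence confounded. We claim that it is closed if and only if $\Phi(\mathbf K)=0$.

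Suppose $\Phi(\mathbf K)=1$. Let $\mathbf T$ consist of $\mathbf K$, $\mu$, and all gates of value 1. Each of these gates has a child in $\mathbf T$, and $\mu$ has the child $o$. The set $\mathbf T$ is confounded: it contains $Y\leftrightarrow o\leftrightarrow\mu$, its OR gates are attached to $\mu$, and its AND gates are attached to OR gates of value 1. So $\mathbf T$ is a hedge.

Conversely, let $\mathbf T$ be a hedge for $\mathbf K$. Nodes of $\mathbf V_0$ have no children, so $\mathbf T\cap\mathbf V_0=\mathbf K$. The only bidirected edge leaving $\mathbf V_0$ is $Y\leftrightarrow o$, so $o\in\mathbf T$. An OR gate in $\mathbf T$ has one of its inputs in $\mathbf T$. An AND gate in $\mathbf T$ has both inputs in $\mathbf T$, because $a$ is its only child and $b$ is its only bidirected neighbor. By induction in evaluation order, every gate in $\mathbf T$ has value 1. In particular $\Phi(\mathbf K)=1$.

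Finally, by (R1), the only reduced pair with support $\mathbf K$ is $(\mathbf K,\mathbf K\setminus\{Y\})$. Since $An(Y)=\{Y\}$, Theorem 3.4 gives the result. ∎

**The graph of a formula.** Let $\varphi$ be a CNF formula. Divide its variables into $k$ main blocks of $q\ge1$ variables each and a final block of at most $q$ variables.

The graph $B$ has hubs $h_0=Y,h_1,\dots,h_{k-1}$ and layers $\mathbf L_1,\dots,\mathbf L_k$. The layer $\mathbf L_i$ has one node for each of the $2^q$ assignments to block $i$. Each of its nodes is adjacent to $h_{i-1}$, and also to $h_i$ if $i<k$.

For a literal $\ell$ of main block $i$, let $g_\ell$ be the OR of the nodes of $\mathbf L_i$ that make $\ell$ true. For an assignment $b$ to the final block, put
$$\Psi_b=\bigvee_{\substack{\text{clauses }\gamma\\ \text{not satisfied by }b}}\ \ \bigwedge_{\substack{\ell\in\gamma\\ \ell\text{ in a main block}}}g_{\neg\ell}.$$
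With $x$ ranging over the variables of the main blocks, define
$$\Phi=\bigvee_x(g_x\wedge g_{\neg x})\ \vee\ \Big(\big(\textstyle\bigvee\mathbf L_k\big)\wedge\bigwedge_b\Psi_b\Big). \tag{4}$$
Remove the constants arising from empty gates by propagation, and expand large gates into binary trees. The circuit has size $2^q\,\mathrm{poly}(|\varphi|)$. Let $G_\varphi$ be the graph given by Lemma A.2. It has $n\le2^q\,\mathrm{poly}(|\varphi|)$ nodes and $m=O(n)$ edges, and it is built in time $2^q\,\mathrm{poly}(|\varphi|)$.

**Lemma A.3.** *In $G_\varphi$, exactly $N_0=2\sum_{i=1}^{k-1}2^{qi}$ estimators have a support that misses $\mathbf L_k$. The other supports are exactly the paths $h_0,a_1,h_1,\dots,h_{k-1},a_k$ with $a_i\in\mathbf L_i$ for which $(a_1,\dots,a_k)$ extends to a satisfying assignment of $\varphi$.*

*Proof.* The first term of (4) equals 1 exactly when the set contains two nodes of the same layer. A connected set containing $Y$ with at most one node per layer is an initial segment of a path $h_0,a_1,h_1,\dots,a_k$.

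If the segment misses $\mathbf L_k$, then $\Phi=0$. For each $1\le i<k$, exactly $2^{qi}$ segments end in $\mathbf L_i$, and equally many end at $h_i$. This gives $N_0$.

On a full path, $\Psi_b=1$ exactly when $(a_1,\dots,a_k,b)$ falsifies $\varphi$. So $\Phi=0$ exactly when some $b$ completes a satisfying assignment. ∎

### A.9 PROOF OF THEOREM 4.4

Assume without loss of generality that $\varepsilon\le1$. Listing each estimator once also counts them. So suppose that an algorithm computes $N$ in time $O(n^c+Nn^{2-\varepsilon})$, and fix an integer $k\ge c$.

Given $\varphi$, add at most $k$ unused variables so that the number of variables is $p=(k+1)q$. Build $G_\varphi$ with a final block of size $q$. By Lemma A.3, $\varphi$ is unsatisfiable if and only if $N=N_0$. Note that $N_0\le4\cdot2^{q(k-1)}$.

Run the algorithm for the time it is allowed when $N=N_0$. Declare $\varphi$ unsatisfiable exactly when it halts within this time with the answer $N_0$. This decides satisfiability in time
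$$\big(2^{qk}+2^{q(k-1)}2^{q(2-\varepsilon)}\big)\,\mathrm{poly}(|\varphi|)\le2^{(1-\varepsilon/(k+1))p}\,\mathrm{poly}(|\varphi|),$$
contradicting SETH. This proves (a).

For (b), take $k=1$ and $p=2q$. Then $N_0=0$, so an estimator exists exactly when $\varphi$ is satisfiable. An $O(n^{2-\varepsilon})$ test would decide this in time $2^{(1-\varepsilon/2)p}\,\mathrm{poly}(|\varphi|)$. ∎

### A.10 PROOF OF THEOREM 4.5

Given a CNF formula, add a new variable $x_1$ and the unit clause $x_1$. Call the result $\varphi$, and let $k\ge2$ be its number of variables. Build $G_\varphi$ with $q=1$, first block $\{x_1\}$, and an empty final block. This takes polynomial time. Let $e^*$ be the edge from $Y$ to the node of $\mathbf L_1$ that represents $x_1=1$.

Give each edge $e$ of $B$ an independent fair latent bit $U_e$. Define the following preliminary values:

- $Y$ takes the value $U_{e^*}$;
- a node of $\mathbf L_k$ takes the bit of its only edge in $B$;
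- any other node of $B$, with incident edges $e_1,\dots,e_j$ and $j\le4$, takes the value $(U_{e_1}\oplus U_{e_2},\dots,U_{e_1}\oplus U_{e_j})$.

Independently at each node of $B$, with probability $\eta=2^{-n}/n$, replace the preliminary value by a uniformly random state. Let the gates and $\mu$ be independent fair bits. The model is positive. Omitting ignored arguments, its tables have polynomial total size.

No node of $B$ uses its observed parents. So by (2) and (3), the estimator with support $\mathbf K$ equals $P(Y\mid\mathbf K\setminus\{Y\})$. Its error does not depend on the mechanism of $\mu$.

Suppose $\mathbf K$ misses $\mathbf L_k$. Flip all the bits $U_e$, as well as the replacement bit of $Y$. This preserves the law of the exogenous variables, flips $Y$, and fixes every variable of $\mathbf K\setminus\{Y\}$. So $Y$ is a fair bit independent of these variables, and the error is $1/2$.

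Suppose $\mathbf K$ meets $\mathbf L_k$. By Lemma A.3 it is a full path that encodes a satisfying assignment, so its first edge is $e^*$. With probability at least $1-n\eta$, no replacement occurs. In that event, the last node reveals the bit of the last edge, and each interior node reveals the parity of the bits on its two path edges. Together they determine $U_{e^*}=Y$. Predicting the most probable label does at least as well as this rule, so the error is at most $n\eta=2^{-n}$.

By Lemma A.3, case (i) holds if $\varphi$ is satisfiable, and case (ii) holds otherwise. Finally, suppose an algorithm returns an estimator with error below $1/2$. Its support can be computed in linear time by Lemma 3.2. That support meets $\mathbf L_k$, so it spells out a satisfying assignment of $\varphi$. ∎
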